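# Typical sensitivity ranges in the economic lot-sizing problem with random demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Hoesel and Wagelmans showed how to compute the range in which one parameter of the economic lot-sizing problem can move before the optimal plan changes. We ask how large these ranges are. We assume stationary costs, i.i.d. demands with a bounded density on a compact subset of $(0,\infty)$, a large economic order interval $L$, and a horizon of at least $L^3$ periods. The mean demand and the holding cost are normalized to 1.

For a typical period we prove the following. A setup cost that is not incurred may fall by $\Theta(L^{5/3})$. One that is incurred may rise by only $\Theta(L)$, and this range, divided by $L$, converges in distribution to the smaller of two independent ladder heights. A demand or holding cost may drop to zero, and may rise by $L^{2/3}$ up to a factor $O(\log^3L)$. In contrast, the plans of the Silver–Meal, least unit cost and part-period heuristics change when a typical demand rises by a constant.

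*Keywords.* Economic lot-sizing, sensitivity analysis, probabilistic analysis, nervousness.

## 1. Introduction

The economic lot-sizing problem (ELS) goes back to the 1958 paper of Wagner and Whitin [21], who solved it for $n$ periods in $O(n^2)$ time. Three decades later, $O(n\log n)$ algorithms were found by Aggarwal and Park [1], Federgruen and Tzur [9] and Wagelmans, Van Hoesel and Kolen [20]. Building on these, Van Hoesel and Wagelmans [18] computed the *maximal allowable increase* and *decrease* of every cost coefficient and every demand. These are the largest changes of that one parameter under which the optimal plan stays optimal.

They proposed these ranges as a measure of stability, and mentioned the common view that heuristics give more stable plans than exact optimization. Yet the size of the ranges does not seem to have been studied. In the worst case they are zero, because of ties. We determine their size for stationary costs and i.i.d. demands with a bounded density on a compact subset of $(0,\infty)$.

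Let the mean demand and the holding cost be 1 and let the setup cost be about $L^2/2$, so that a lot covers about $L$ periods. For $L\to\infty$, $n\ge L^3$ and a typical period, we obtain the following.

- In a period without production, the setup cost may fall by an amount of order $L^{5/3}$, and the marginal production cost by an amount of order $L^{2/3}$.
- In a production period these costs may rise by amounts of order $L$ and $1$, respectively. We find the limit distribution of both.
- A demand or holding cost may drop to zero. It may rise by an amount of order between $L^{2/3}/\log^3L$ and $L^{2/3}$.

Thus an error in one demand can far exceed the standard deviation of the demand of a whole lot without affecting the optimal plan. Three classical heuristics change their plan after an error of constant size. By this measure the optimal plan is the more stable one.

Earlier work on stability is of a different kind. Richter [14] and Van Hoesel and Wagelmans [19] describe stability regions of a given instance. Carlson, Jucker and Kropp [5] and Blackburn, Kropp and Millen [4] study ways of damping the "nervousness" of plans, and De Kok and Inderfurth [6] analyze the nervousness of inventory control rules. For general problems with random costs, Beier and Vöcking [3] bound the gap between the two best solutions from below, by a quantity that decays with $n$. Aldous, Bordenave and Lelarge [2] study near-optimal solutions of another dynamic program with random data.

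Mathematically, the closest work is that of Otto, Palmieri and Wagner [13] and of Dembin, Elboim and Peled [7] on minimizing curves in a Brownian potential. They estimate the height and energy of such curves, and their scaling suggests the exponents $2/3$ and $5/3$. Their results do not apply directly, because our data are not Gaussian, all setups share one demand sequence, and the number of setups is free. Sensitivity ranges also require control of near ties at every distance from the optimal plan.

Several ideas are borrowed. The dyadic decomposition in Lemma 3.2 follows Leighton and Shor [10] and [13], and order preservation is used in [13] much as in Lemma 3.7. Lemma 3.5 is a substitute for the exact shift invariance used in [7,13]. Lemma 3.8 adapts arguments of Erdős [8] and Lubell [11]. Lemma 3.11 uses cyclic shifts as in Spitzer [16]. The role of ladder heights near the minimum of an ordinary random walk is classical (see Tanaka [17]).

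Section 2 defines the model. Section 3 contains the probabilistic lemmas, from which the ranges are derived in Section 4. Section 5 gives a summary and some open questions.

## 2. The economic lot-sizing problem with random demands

### 2.1. Definition and assumptions

Period $t\in\{1,\dots,n\}$ has demand $d_t$, setup cost $f_t$, marginal production cost $p_t$ and unit holding cost $h_t$. Backlogging is not allowed, and the initial and final inventories are zero. We write $d_{uv}=\sum_{t=u}^vd_t$. It suffices to consider solutions that produce only when the inventory is zero [21].

A *plan from $u$ to $v$* is therefore a sequence $X=(x_0,\dots,x_k)$ with $u=x_0<\dots<x_k=v$. Its *setups* are $x_0,\dots,x_{k-1}$. Its $r$th *lot* is $[x_{r-1},x_r)$ and has length $\ell_r=x_r-x_{r-1}$. A *full* plan runs from 1 to $n+1$. When a demand changes, a plan keeps its setups and adapts its quantities, as in [18]. Marginal production costs may have any sign, and the other parameters are nonnegative.

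**Assumption (A).** We have $f_t=f$, $p_t=p$ and $h_t=1$ for all $t$. The demands are i.i.d. with mean 1, take values in $[1/B,B]$, and have a density bounded by $B$. With $L=\lfloor\sqrt{2f}\rfloor$, the horizon satisfies $n\ge L^3$.

We assume (A) throughout. The demand distribution is fixed and $L$ is sufficiently large. Positive constants $c,C$, which may change from line to line, depend only on the distribution. All estimates are uniform in $n$.

Almost surely, distinct plans with the same ends have distinct costs. Let $P$ be the optimal full plan. Let $i$ be a uniformly random period, independent of the demands, and let $[s,s')$ be the lot of $P$ that contains $i$. A quantity $\Delta$ is *typically between* $a(L)$ and $b(L)$ if for every $\varepsilon>0$ there is a $C_\varepsilon$ such that, for all large $L$,
$$\Pr\big(a(L)/C_\varepsilon\le\Delta\le C_\varepsilon b(L)\big)\ge1-\varepsilon .$$
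If $a=b$, we say that $\Delta$ is *typically of order* $a$.

Put $\xi_t=d_t-1$. The *ladder height* $H^+$ is the first positive value of a random walk that starts at 0 and has steps distributed as $\xi_t$. Define $H^-$ in the same way from an independent walk with steps $-\xi_t$. Both exist almost surely and have no atoms.

We use the bounded differences inequality [12]. If a function $Y$ of independent variables changes by at most $b_t$ when the $t$th variable is changed, then
$$\Pr(|Y-\mathbb EY|\ge y)\le2\exp\Big(-2y^2\Big/\sum_t b_t^2\Big).\tag{1}$$

### 2.2. Reduced costs and penalties

The *age* $a^X_t$ is the distance from $t$ back to the last setup of $X$ not after $t$. It is 0 if $X$ does not cover $t$. The holding cost of $X$ is the inner product $\langle a^X,d\rangle$. Subtracting $p\,d_{u,v-1}+(L-\frac12)(v-u)$ from the cost of $X$ leaves the *reduced cost*
$$R(X)=k\kappa+\frac12\sum_{r=1}^k(\ell_r-L)^2+\langle a^X,\xi\rangle,\qquad \kappa=f-\frac{L^2}2\in[0,L+1].\tag{2}$$

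A plan is *$k$-optimal* if it is cheapest among the plans with $k$ lots and the same ends $u,v$. Its reduced cost is denoted by $R_k(u,v)$. Let $\Phi(v)$ and $\Psi(v)$ be the minimal reduced costs from 1 to $v$ and from $v$ to $n+1$. Let $sc(v)$ be the successor of $v$ in the optimal plan from $v$ to $n+1$.

The *excess* $ex(Q)$ of a full plan $Q$ is its cost minus that of $P$. The *penalty*
$$g_v=\Phi(v)+\Psi(v)-\Psi(1)$$
is the excess of the best plan through $v$. In the notation of [18] it is $F(v-1)+G(v)-G(1)$.

Informally, to move a setup by about $L$ periods one distorts $k$ neighboring lots. The quadratic term of (2) then grows by $L^2/k$, and the random term changes by about $L\sqrt{kL}$. The two balance at $k=L^{1/3}$, where both equal $L^{5/3}$.

## 3. Preliminary results for the sensitivity analysis

In this section $i$ is a fixed period with $L^2<i\le n-L^2$. Put
$$W=[i-L^2,i+L^2],\qquad K=\lfloor L^{1/3}\rfloor,\qquad\sigma=L^{2/3}\log L .$$

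### 3.1. Lot lengths

**Lemma 3.1.** *The following hold for all demands in $[1/B,B]$.*

(a) *In an optimal plan, and in a $k$-optimal plan covering at most $2kL$ periods, all lots have length at most $C_0L$, where $C_0$ is a constant.*

(b) *If $u\le u'$, $v\le v'$ and $v-u'\ge k$, then $R_k(u,v)+R_k(u',v')\le R_k(u,v')+R_k(u',v)$. The map $sc$ is nondecreasing.*

**Proof.** (a) Halving a lot of length $\ell$ saves at least $\lfloor\ell^2/4\rfloor/B$ in holding costs. In an optimal plan this is at most $f$. For a $k$-optimal plan we may assume $k\ge2$. Then some two adjacent lots have total length at most $6L$, and merging them adds at most $9BL^2$ in holding costs. So $\ell>6L$ implies $\lfloor\ell^2/4\rfloor/B\le9BL^2$.

(b) For $u\le u'<v\le v'$, replacing the nested lots $[u,v')$ and $[u',v)$ by $[u,v)$ and $[u',v')$ saves $(u'-u)d_{v,v'-1}$. Hence replacing two plans with $k$ lots by their coordinatewise minimum and maximum does not raise their total cost. This gives the inequality. The same exchange excludes $u<u'$ with $sc(u)>sc(u')$. $\square$

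A plan is *even* if $x_r=u+\lfloor r(v-u)/k\rfloor$ for all $r$. An *$m$-piece plan* is a concatenation of at most $m$ even plans. Let $\mathcal E$ be the event that there are no ties and that the following hold inside $W$, with Euclidean norms:
$$|\langle a^X-a^Y,\xi\rangle|\le C\sqrt{m\log L}\,\|a^X-a^Y\|\quad\text{for all $m$ and all $m$-piece plans }X,Y,\tag{3}$$
$$|\langle a^X,\xi\rangle|\le C\sqrt{\log L}\,\|a^X\|\quad\text{for all even plans }X,\tag{4}$$
$$\Big|\sum_{t\in I}\xi_t\Big|\le C\sqrt{|I|\log L}\quad\text{for all intervals }I.\tag{5}$$
The number of $m$-piece plans in $W$ is $L^{O(m)}$. By (1), we can therefore choose $C$ so that $\Pr(\mathcal E)\ge1-L^{-10}$. We write $\Pr_{\mathcal E}(A)$ for $\Pr(A\cap\mathcal E)$.

**Lemma 3.2.** *Suppose $\mathcal E$ holds. Let $X$ be a $k$-optimal plan in $W$ with lots of length at most $C_0L$ and mean lot length $\bar\ell$. Let $\bar X$ be the even plan with the same ends and $k$ lots. Then*
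$$V:=\sum_r(\ell_r-\bar\ell)^2\le Ck\sigma^2\qquad\text{and}\qquad|\langle a^X-a^{\bar X},\xi\rangle|\le Ck\sigma^2 .$$

**Proof.** Consider two plans $Y,Z$ with the same ends and $k$ lots, each of length at most $C_0L$. At a period in the $r$th lot of both, the ages differ by $|y_{r-1}-z_{r-1}|$. Every other period lies between $y_r$ and $z_r$ for some $r$. Since all ages are at most $C_0L$,
$$\|a^Y-a^Z\|^2\le CL^2\sum_r|y_r-z_r|.\tag{6}$$

For $0\le q\le\lceil\log_2k\rceil$, cut $X$ after every $2^q$ lots. Replace each part by the even plan with the same ends and number of lots, and call the result $X^q$. The first of these plans is $X$, the last is $\bar X$, and all have lots of length at most $C_0L$. The distance $|x_r-x_r^q|$ is at most 1 plus the sum of $|\ell_j-\bar\ell|$ over the part containing $r$. Hence
$$\sum_r|x_r-x^q_r|\le k+2^q\sqrt{kV}\le2^{q+1}\sqrt{k(V+k)} .$$
For $2^q<k$, both $X^q$ and $X^{q+1}$ have at most $2k2^{-q}$ pieces. So (3) and (6) give
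$$|\langle a^{X^q}-a^{X^{q+1}},\xi\rangle|\le CL\sqrt{\log L}\;k^{3/4}(V+k)^{1/4}.$$
Summing over the $O(\log L)$ values of $q$, we get
$$|\langle a^X-a^{\bar X},\xi\rangle|\le C(k\sigma^2)^{3/4}(V+k)^{1/4}.$$
By (2), the inequality $R(X)\le R(\bar X)$ implies $V\le k+2|\langle a^X-a^{\bar X},\xi\rangle|$. Both claims follow. $\square$

**Lemma 3.3.** *There is an integer $\rho=\Theta(L^{2/3}\log^2L)$ such that the following holds on $\mathcal E$. If $|v-i|\le L^2/2$, then in the best plan through $v$ every lot within distance $L^2/2$ of $i$ has length between $L-\rho$ and $L+\rho$. In particular this is true of $P$.*

**Proof.** The best plan through $v$ consists of two optimal plans. By Lemma 3.1(a), the lot in question belongs to an optimal subplan $X$ in $W$ with exactly $K$ lots. Let $X$ cover $N=K\bar\ell$ periods. By (2), (4) and Lemma 3.2,
$$R(X)\ge\tfrac12K(\bar\ell-L)^2-CK\sigma^2 .$$
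By (2) and (4), the even plan with the same ends and $k'=\lceil N/L\rceil$ lots has reduced cost at most $L^2/(2k')+CK\sigma^2$. Therefore
$$(\bar\ell-L)^2\le \frac{L^2}{Kk'}+C\sigma^2 .$$
Since $k'\ge1$, this gives $\bar\ell\ge L/2$. Thus $k'\ge K/2$, and so $|\bar\ell-L|\le C\sigma$.

Now halve $X$ repeatedly, always keeping the part that contains the given lot. By Lemma 3.2 and the Cauchy–Schwarz inequality, each step changes the mean lot length by at most $\sqrt{3V/k}\le C\sigma$. There are $O(\log L)$ steps. $\square$

From now on we only use Lemma 3.3 within distance $O(L^{4/3})$ of $i$, and periods named in the lemmas are understood to lie there.

**Lemma 3.4.** *Suppose $\mathcal E$ holds.*

(a) *If both lots next to a setup $j$ have length $L+O(\rho)$, then moving that setup to $j+1$ changes the cost by $L\xi_j+O(\rho)$. Consequently $g_{j+1}-g_j=L\xi_j+O(\rho)$.*

(b) *If a full plan $Q$ has a lot of length $\ell\ge3L/2$ containing a period within $2L$ of $i$, then $ex(Q)\ge c\ell^2$.*

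**Proof.** (a) If the neighboring setups are $u<j<v$, the change is $(j-u)d_j-d_{j+1,v-1}$. Now use (5). For the second claim, apply the move to the best plan through $j$, and its inverse to the best plan through $j+1$.

(b) Halving the lot saves at least $\lfloor\ell^2/4\rfloor/B-f$, which suffices if $\ell/L$ exceeds a large constant. Otherwise the lot lies in $W$. By (5), the saving is then $(1+o(1))\ell^2/4-f\ge(\frac1{36}-o(1))\ell^2$. $\square$

### 3.2. The drift of optimal plans

The next three lemmas give estimates without logarithmic factors.

**Lemma 3.5.** *Let $1\le k\le K$. Suppose $N=v-u$ and $N'=v'-u'$ lie in $[kL/2,2kL]$ and $|N-N'|\le L$. Then*
$$R_k(u',v')-R_k(u,v)=\frac{(N'-kL)^2-(N-kL)^2}{2k}+Z,$$
*where $\Pr(|Z|\ge yL^{3/2}\sqrt k)\le Ce^{-cy^2}$ for all $y\ge0$.*

**Proof.** By Lemma 3.1(a), changing one demand changes either $R_k$ by $O(L)$. In view of (1), it suffices to show that $\mathbb EZ=O(\sigma^2)$, which is $o(L^{3/2})$.

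Let $U(N)$ be the expected holding cost of the $k$-optimal plan $X$ on $N$ periods. The plan $\bar X$ is deterministic, so $\mathbb E\langle a^{\bar X},\xi\rangle=0$. The complement of $\mathcal E$ contributes negligibly, and Lemma 3.2 gives
$$\mathbb E\langle a^X,\xi\rangle=O(k\sigma^2),\qquad U(N)=\frac{N^2}{2k}+O(k\sigma^2).\tag{7}$$

The holding cost is the sum of $d_t$ over all pairs $t'<t$ that lie in a common lot. Take the $k$-optimal plan on $N+1$ periods and delete a uniformly random period. If a lot disappears, split another one. The remaining demands are i.i.d., and each pair survives with probability $(N-1)/(N+1)$. Hence
$$U(N+1)-U(N)\ge 2U(N)/N .$$

Conversely, take the $k$-optimal plan on $N$ periods. Insert a period with a fresh demand directly after a uniformly random period $t'$, in the same lot. The demands are again i.i.d. The expected extra cost is $a^X_{t'}+1$ plus the demand after $t'$ in that lot. Averaging over $t'$ gives
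$$U(N+1)-U(N)\le1+\big(2U(N)-\mathbb E\langle a^X,\xi\rangle\big)/N .$$

By (7), $U(N+1)-U(N)=N/k+O(\sigma^2/L)$. So one more period raises the expected reduced cost by $(N-kL)/k+O(\sigma^2/L)$. Summing at most $L$ such increments gives $\mathbb EZ=O(\sigma^2)$. $\square$

Let $sc^k$ be the $k$th iterate of $sc$. Define the *drift* $D_k(v)=sc^k(v)-v-kL$. On $\mathcal E$ we have $|D_k(v)|\le k\rho$ for $k\le K$.

**Lemma 3.6.** *Let $1\le k\le K$ and $y\ge0$.*

(a) $\Pr_{\mathcal E}(|D_k(v)|\ge yL)\le Ce^{-cy^2}$.

(b) *For $1\le|z|\le L$,*
$$\Pr\nolimits_{\mathcal E}\big(|\Psi(v+z)-\Psi(v)|\ge y(L^{4/3}|z|^{1/3}+L^{3/2})\big)\le Ce^{-cy^2}.$$
*The same holds for $\Phi$.*

(c) *For integers $1\le x\le L/2$, we have $\Pr_{\mathcal E}(|D_k(v)|\ge x)\le C\exp(-cx^4k^{-2}L^{-10/3})$.*

**Proof.** Fix integers $x,z$ with $0<|z|\le L$ and $|x|,|x-z|\le kL/2$. With $w=sc^k(v)$, suppose that $z(D_k(v)-x)\ge0$. Then
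$$\Psi(v+z)-\Psi(v)\le R_k(v+z,w)-R_k(v,w).$$
By Lemma 3.1(b), the right side does not decrease when $w$ is replaced by the deterministic period $v+kL+x$. So, with $Z$ as in Lemma 3.5,
$$z(D_k(v)-x)\ge0\quad\Longrightarrow\quad\Psi(v+z)-\Psi(v)\le\frac{(x-z)^2-x^2}{2k}+Z.\tag{8}$$
In (a) and (b) we may take $y$ to be a positive integer.

(a) On $\mathcal E$, a single lot whose length is within $2\rho$ of $L$ has reduced cost $O(L^{3/2}\sqrt{\log L})$, by (4). Starting from $v$, use such a lot to reach either $v+L$ or $sc^2(v-L)$. This shows that
$$\Psi(v\pm L)-\Psi(v)\ge-CL^{3/2}\sqrt{\log L}.$$
We may assume $y\le k/2$, since $|D_k(v)|\le k\rho$. If $\pm D_k(v)\ge yL$, apply (8) with $x=\pm yL$ and $z=\pm L$. As $k\le L^{1/3}$, we obtain $Z\ge yL^2/(4k)\ge\frac14yL^{3/2}\sqrt k$. Lemma 3.5 bounds the probability of this.

(b) Take $k=\lceil K(|z|/L)^{2/3}\rceil$ and $x=-\operatorname{sign}(z)\min\{yL,k\rho\}$. These are admissible because $|z|\le kL/K$. On $\mathcal E$, the premise of (8) holds unless $|D_k(v)|\ge yL$. Furthermore,
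$$\frac{(x-z)^2-x^2}{2k}\le\frac{2yL|z|}k\le CyL^{4/3}|z|^{1/3},\qquad L^{3/2}\sqrt k\le L^{4/3}|z|^{1/3}+L^{3/2}.$$
So (a) and Lemma 3.5 give the upper tail. Exchanging $v$ and $v+z$ gives the lower tail. Every fact used so far treats the two ends of a plan alike, so the same proof with predecessors applies to $\Phi$.

(c) Apply (8) with both of its parameters equal to $x$, or both equal to $-x$. If $\pm D_k(v)\ge x$, then
$$x^2/(2k)\le Z+|\Psi(v\pm x)-\Psi(v)| .$$
By Lemma 3.5 and (b), the right side exceeds $yL^{5/3}$ on $\mathcal E$ with probability at most $Ce^{-cy^2}$. $\square$

**Lemma 3.7.** *For every $\eta>0$ there is a $\tau\in(0,1)$ such that $\Pr_{\mathcal E}(\max_{k\le\tau K}|D_k(v)|>\eta L)\le\eta$.*

**Proof.** For each power of two $k\le\tau K$, put $\beta=k/K$ and $x_k=\lfloor\beta^{1/4}L\rfloor$. Consider the grid points $v+qkL+zx_k$, for integers $0\le q\le1/\beta$ and $|z|\le2L/x_k$. There are $O(\beta^{-5/4})$ of them. By Lemma 3.6(c), each has $|D_k|\ge x_k$ on $\mathcal E$ with probability at most $Ce^{-c/\beta}$. The sum of these probabilities over all $k$ and all grid points tends to 0 with $\tau$.

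Suppose none of these events occurs. Since $sc$ is nondecreasing, $|D_k(u)|\le2x_k$ for every $u$ within $L$ of one of the points $v+qkL$. Write an arbitrary number of lots up to $\tau K$ as a sum of decreasing powers of two, and apply this bound to each term in turn. The accumulated drift never exceeds $\sum_k2x_k\le C\tau^{1/4}L$. For small $\tau$ this is at most $\min\{\eta,1\}L$. $\square$

### 3.3. Near ties

For a set $T$ of periods, write $d\le_Td'$ if $d_t\le d'_t$ on $T$ and $d_t=d'_t$ elsewhere. An event $A$ is *$y$-thin along $T$* if $\sum_t(d'_t-d_t)\le y$ whenever $d,d'\in A$ and $d\le_Td'$.

**Lemma 3.8.** *Let $A$ be $y$-thin along $T$, and let $m=|T|$.*

(a) $\Pr(A)\le C(y+1)/\sqrt m$.

(b) *If an event $A^*$ contains every $d'$ with $d\le_Td'$ for some $d\in A$, then*
$$\Pr(A)\le C(y+1)\sqrt{(\log L)/m}\;\Pr(A^*)+L^{-10}.$$

**Proof.** For $t\in T$, generate $d_t$ by applying the quantile function to $(b_t+u_t)/2$, where $b_t$ is a fair bit and $u_t$ is uniform on $(0,1)$. Switching $b_t$ from 0 to 1 raises $d_t$ by at least $1/(2B)$. Condition on everything except these bits.

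Switch the bits on in a uniformly random order, and give the $q$th vector of the resulting chain the weight $\pi_q=\binom mq2^{-m}$. The probability of any event is the expected weight of its intersection with the chain. The chain meets $A$ in at most $2By+1$ vectors, and $\pi_q\le1/\sqrt m$. This proves (a).

For (b), the levels $q>m/2+3\sqrt{m\log L}$ have total weight at most $L^{-10}$. For the other levels,
$$\pi_q\le C\sqrt{(\log L)/m}\sum_{q'\ge q}\pi_{q'} .$$
This is trivial if $m=O(\log L)$. Otherwise it holds because $\pi_{q'+1}/\pi_{q'}\ge1-C\sqrt{(\log L)/m}$ on the next $\lfloor\sqrt{m/\log L}\rfloor$ levels. If the $q$th vector is in $A$, then it and all later vectors are in $A^*$. Now (b) follows. $\square$

We apply this along *combs*
$$T(z,w,k)=\bigcup_{q=0}^{k-1}[z+qL,\;z+qL+w),\qquad k\le K.$$
For a set $I$ of periods put $g(I)=\min_{j\in I}g_j$.

**Lemma 3.9.** *Suppose $z=\max I+w$, $z+2w\le\min J$ and $\max J-\min I+2w\le3L/4$. Let $A$ be the event that $\mathcal E$ holds, that $g(I),g(J)\le x$, and that $|D_q(j)|\le w$ for all $j\in I\cup J$ and $q<k$. Then $A$ is $(10x/L)$-thin along $T=T(z,w,k)$.*

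**Proof.** Let $d\le_Td'$ both lie in $A$. Let $X$ be the best plan through $I$ for $d$, passing through $j_1\in I$. Let $Y$ be the best plan through $J$ for $d'$, passing through $j_2\in J$. Take $t$ in the $q$th tooth of $T$.

The plan $X$ has a setup within $w$ of $j_1+qL$, and this setup is not after $t$. Therefore
$$a^X_t\le t-qL-j_1+w.\tag{9}$$
The plan $Y$ has a setup within $w$ of $j_2+qL$. This setup comes after $t$, and the lot before it has length at least $L-\rho$. Hence $a^Y_t\ge L-\rho-(j_2+qL+w-t)$. It follows that $a^Y_t-a^X_t\ge L/4-\rho\ge L/5$.

On passing from $d$ to $d'$, the difference $g(J)-g(I)$ thus grows by at least
$$\langle a^Y-a^X,d'-d\rangle\ge\frac L5\sum_t(d'_t-d_t).$$
On $A$ this difference lies in $[-x,x]$. $\square$

Put $r_0=\lfloor L^{1/4}\rfloor$ and $\omega(r)=(L\sqrt r+L^{2/3}r)/\log^3L$.

**Lemma 3.10.** *With probability $1-o(1)$, every setup $t$ of $P$ within $7L$ of $i$ satisfies $g_j>\omega(|j-t|)$ for all $j$ with $r_0\le|j-t|\le0.6L$.*

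**Proof.** Suppose that $\mathcal E$ holds and the claim fails for $t$. Take a violating $j$ farthest from $t$. Choose $r\in\{r_0,2r_0,4r_0,\dots\}$ with $r\le|j-t|<2r$, and put
$$x=\omega(2r),\qquad w=\lfloor r/20\rfloor,\qquad k=\lfloor w/\rho\rfloor+1 .$$
Partition the periods into fixed cells of length $w$. Let $I$ and $J$ be the cells containing the smaller and the larger of $t,j$. Then the following event $A(I,J)$ occurs:

> $\mathcal E$ holds, $g(I),g(J)\le x$, and for some $t\in I\cup J$ all $j'$ with $2r\le|j'-t|\le0.6L$ have $g_{j'}>x$.

The conditions of Lemma 3.9 hold with $z=\max I+w$, because $|D_q|\le q\rho\le w$ for $q<k$. So $A(I,J)$ is $(10x/L)$-thin along $T=T(z,w,k)$.

Let $A^*(I)$ be the event that $\mathcal E$ fails or that the optimal plan has a setup within $5r$ of $z$. We check that it satisfies the condition of Lemma 3.8(b). Let $d\in A(I,J)$, $d\le_Td'$ and $d'\in\mathcal E$. Let $X$ be the best plan through $I$ for $d$, and let $P'$ be optimal for $d'$. Since $P'$ costs no more than $X$ under $d'$, one of two cases occurs.

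- $P'$ costs no more than $X$ under $d$. Then all its setups have penalty at most $x$ under $d$. By Lemma 3.3, one of them is within $0.6L$ of $t$. It must be within $2r$ of $t$, and hence within $5r$ of $z$.
- $P'$ has a smaller age than $X$ at some period of $T$, say in tooth $q$. By (9) that age is at most $4w$, so $P'$ has a setup within $5w$ of $z+qL$. Going back $q$ lots, we find a setup within $6w$ of $z$.

For fixed $r$, each cell $I$ is paired with $O(1)$ cells $J$, and all these cells lie within $8L$ of $i$. On $\mathcal E$ only $O(1)$ of the events $A^*(I)$ occur, so $\sum_I\Pr(A^*(I))=O(1)$. Moreover $|T|=kw\ge\max\{w,w^2/\rho\}$. By Lemma 3.8(b),
$$\sum_{I,J}\Pr(A(I,J))\le C\Big(\frac xL+1\Big)\sqrt{\frac{\log L}{|T|}}+L^{-8}=O(\log^{-3/2}L).$$
There are $O(\log L)$ values of $r$. $\square$

At distances below $r_0$ we can be exact. For a period $t$ put
$$S^+_q=\xi_t+\dots+\xi_{t+q-1},\qquad S^-_q=-(\xi_{t-1}+\dots+\xi_{t-q}),$$
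and let $\nu(t)$ be the smallest of the numbers $S^\pm_q$, $1\le q\le r_0$. By Lemma 3.4(a) there is a positive $\theta=O(\rho r_0/L)=o(1)$ such that, on $\mathcal E$,
$$|g_{t\pm q}-g_t-LS^\pm_q|\le\theta L\qquad(1\le q\le r_0).\tag{10}$$

**Lemma 3.11.** *Fix a period $j$ within $5L$ of $i$, and let $s(j)$ be the last setup of $P$ not after $j$. Then $\nu(s(j))$ converges in distribution to $\min\{H^+,H^-\}$.*

**Proof.** Fix $x>0$, a small $\eta>0$ and a period $t\in[j-2L,j]$. Consider first the block $[t,t+r_0)$, and omit the superscript $+$. For $0\le q<r_0$ define
$$\mu_q=\min_{q<q'\le r_0}(S_{q'}-S_q).$$
Let $N(y)$ be the number of these $q$ with $\mu_q>y$, and let $M=N(0)$. With the convention $\mu_{r_0}=0$ we have
$$\mu_q=\xi_{t+q}+\min\{0,\mu_{q+1}\}.$$
Hence the positive $\mu_q$, read for decreasing $q$, are the initial terms of an i.i.d. sequence distributed as $H$. Each is at most $B$, and their sum is $S_{r_0}-\min_{0\le q\le r_0}S_q$. So $M\ge S_{r_0}/B$.

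We claim that, except with probability $O(L^{-5})$, the condition $M\ge\log^2L$ implies
$$\Big|\frac{N(y)}M-\Pr(H>x)\Big|\le\eta\ \text{ for }|y-x|\le2\theta,\qquad\Big|\frac{N(y)}M-1\Big|\le\eta\ \text{ for }|y|\le2\theta.\tag{11}$$
By monotonicity it suffices to treat $y=x\pm\gamma$ and $y=\pm\gamma$ for a small fixed $\gamma>0$. For the three positive values, apply (1) to every initial segment of length at least $\log^2L$ of the i.i.d. sequence, and recall that $H$ has no atoms.

For $y=-\gamma$, continue the recursion with fresh demands and consider the successive indices with $\mu_q>-\gamma$. Given the past, the next such index can have $\mu_q\le0$ only if a fresh walk visits $[-\gamma,\gamma]$ at a positive time no later than its first positive value. The probability of this tends to 0 with $\gamma$. Comparison with independent Bernoulli variables, together with (1), completes the proof of the claim.

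The same holds for the block $[t-r_0,t)$, read backwards. Let $A_t$ be the event that $\mathcal E$ holds, $s(j)=t$, and (11) holds for both blocks. By Lemma 3.10 and (10), with probability $1-o(1)$ we have $S^\pm_{r_0}\ge B\log^2L$ at $t=s(j)$. Hence $\sum_t\Pr(A_t)=1-o(1)$.

Now shift the demands of the two blocks cyclically, by $q$ and $q'$ places towards $t$. These $r_0^2$ shifts form a group that preserves the demand distribution. Let $d\in A_t$ and let $d'$ be its image. By (10), all partial sums $S^\pm$ of $d$ are at least $-\theta$. The partial sums of the shifted right block are
$$S_u-S_q\quad(q<u\le r_0)\qquad\text{and}\qquad S_{r_0}-S_q+S_u\quad(1\le u\le q).$$
Their minimum therefore lies in $[\mu^+_q-\theta,\mu^+_q]$, and likewise on the left. This has two consequences.

First, $d'\in A_t$ requires $\mu^+_q,\mu^-_{q'}\ge-\theta$. By (11), at most $(1+O(\eta))M^+M^-$ shifts map $d$ into $A_t$.

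Second, suppose $\mu^+_q,\mu^-_{q'}>2\theta$ and $d'\in\mathcal E$. By (10), the optimal plan for $d'$ has no setup at distance $1,\dots,r_0$ from $t$. Neither has $P$. On each block, the ages of two plans with this property differ by a constant, so the shift changes their costs by the same amount. Hence $P$ is still optimal for $d'$, and still $s(j)=t$.

Put $\pi=\Pr(H^+>x)\Pr(H^->x)$. By (11), among the shifts with $\mu^+_q,\mu^-_{q'}>2\theta$, at least $(\pi-O(\eta))M^+M^-$ give $\nu(t)>x$, and at least $(1-\pi-O(\eta))M^+M^-$ give $\nu(t)\le x$. Averaging over the group yields
$$\Pr(s(j)=t,\ \nu(t)>x)\ge(\pi-O(\eta))\Pr(A_t)-L^{-10},$$
$$\Pr(s(j)=t,\ \nu(t)\le x)\ge(1-\pi-O(\eta))\Pr(A_t)-L^{-10}.$$
Summing over $t$ and letting $\eta\to0$ gives $\Pr(\nu(s(j))>x)\to\pi$. $\square$

Let $\operatorname{dist}(j)$ be the distance from $j$ to the nearest setup of $P$, and put $\lambda=L^{2/3}/\log^3L$.

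**Corollary 3.12.** *For every $\varepsilon>0$ there is a $\gamma>0$ such that, with probability at least $1-\varepsilon$, the event $\mathcal E$ holds and every $j\notin P$ within $3L$ of $i$ satisfies*
$$g_j\ge\gamma L,\qquad g_j\ge\lambda\operatorname{dist}(j),\qquad\text{and}\qquad g_j\ge L^{1.1}\ \text{ if }\operatorname{dist}(j)\ge r_0 .$$

**Proof.** For $\operatorname{dist}(j)\ge r_0$ use Lemma 3.10. On $\mathcal E$, every setup within $4L$ of $i$ equals $s(j')$ for one of $O(1)$ fixed periods $j'$ spaced $\lfloor L/2\rfloor$ apart. By Lemma 3.11, for small $\gamma$ all these setups have $\nu>2\gamma$ with probability at least $1-\varepsilon/2$. Then (10) gives $g_j\ge\gamma L\ge\lambda r_0$ whenever $0<\operatorname{dist}(j)<r_0$. $\square$

## 4. Sensitivity analysis

Let $i$ again be uniformly random. Section 3 applies to it except with probability $O(1/L)$. In a lot of length at least $L/2$, the fraction of periods within $\alpha L$ of an end is at most $5\alpha$. So, at a loss of $O(\varepsilon)$ in probability, we may assume the conclusion of Corollary 3.12 and
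$$\min\{i-s,\ s'-i\}\ge\alpha L\tag{12}$$
for some $\alpha=\alpha(\varepsilon)\le1/10$. In particular, $i$ is not a production period. Clearly $f_i$ and $p_i$ may then rise without limit, and $f_s$ may drop to zero.

Suppose that a change of size $\delta$ in a parameter lowers $ex(Q)$ by $\delta\,m(Q)$. Then the maximal allowable change is the minimum of the *ratio* $ex(Q)/m(Q)$ over all full plans with $m(Q)>0$. We often use that $ex(Q)\ge g_j$ for every setup $j$ of $Q$.

### 4.1. Sensitivity analysis of the setup and marginal production costs

*Case 1: $f_i$ decreases.*

Adding a setup to $P$ shows that $g_i\le f$. So the maximal allowable decrease is $g_i$. In this case we do not use the assumptions just made.

We first bound $g_i$ from above, for a fixed $i$ as in Section 3. On $\mathcal E$, the plan $P$ has a setup $v$ within $L$ of $i$. Then
$$g_i=g_i-g_v\le|\Phi(v)-\Phi(i)|+|\Psi(v)-\Psi(i)|.$$
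Every $v$ within $L$ of $i$ is reached from $i$ by steps whose lengths are decreasing powers of two. Over all such $v$, at most $2L2^{-q}$ different steps of length $2^q$ occur. The maximum of $m$ variables with tails $Ce^{-cy^2}$ has mean $O(\sqrt{\log2m})$. Lemma 3.6(b) therefore gives
$$\mathbb Eg_i\le fL^{-10}+C\sum_{2^q\le L}\sqrt{\log(4L2^{-q})}\,\big(L^{4/3}2^{q/3}+L^{3/2}\big)=O(L^{5/3}).$$
Markov's inequality now gives the upper bound.

For the lower bound, fix an integer $M\ge2$ and consider the periods $i+q\lfloor L/(2M)\rfloor$, $0\le q<M$. Let $v<v'$ be two of them. Take $\tau$ from Lemma 3.7 with $\eta=1/(10M^2)$. Apply Lemma 3.9 with
$$I=\{v\},\quad J=\{v'\},\quad w=\lfloor L/(9M)\rfloor,\quad k=\lfloor\tau K\rfloor,\quad x=\beta L^{5/3}.$$
The comb has at least $c\tau L^{4/3}/M$ periods. By Lemmas 3.7 and 3.8(a),
$$\Pr(g_v\le x\text{ and }g_{v'}\le x)\le2\eta+C\beta\sqrt{M/\tau}+o(1).$$
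This is at most $M^{-2}$ if $\beta=\beta(M)>0$ is small.

Let $N$ of the $M$ periods have penalty at most $x$. Since $N\le1+\binom N2$, we get $\mathbb EN\le2$. Averaging over $i$ shows that a uniformly random period has penalty at most $\beta L^{5/3}$ with probability at most $2/M+O(1/L)$. As $M$ is arbitrary, we have our first result.

**Theorem 4.1.** *Under* (A), *the maximal allowable decrease of $f_i$ is typically of order $L^{5/3}$.*

*Case 2: $p_i$ or $p_s$ decreases.*

For $p_i$, the relevant plans $Q$ have a lot $[i,v)$, and $m(Q)=d_{i,v-1}$. The best plan through $i$ has ratio at most $Cg_i/L$. If $v-i<3L/2$, the ratio is at least $cg_i/L$. Otherwise it is at least $cL$ by Lemma 3.4(b), and $g_i/L=O(L)$. So the maximal allowable decrease is $\Theta(g_i/L)$.

For $p_s$, the relevant plans have a lot $[s,v)$ with $v>s'$, and $m(Q)=d_{s',v-1}$. If $v-s\ge3L/2$, the ratio is again at least $cL$. Otherwise $\operatorname{dist}(v)\ge(v-s')/2$, and the ratio is at least $\lambda/(2B)$.

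Conversely, move the setup $s'$ of $P$ to $s'+\rho$, one period at a time. By Lemma 3.4(a) and (5), the excess is $O(L\sqrt{\rho\log L}+\rho^2)=O(\rho^2)$. The ratio of this plan is $O(\rho)$.

**Theorem 4.2.** *Under* (A), *the maximal allowable decrease of $p_i$ is typically of order $L^{2/3}$. That of $p_s$ is typically between $L^{2/3}/\log^3L$ and $L^{2/3}\log^2L$.*

*Case 3: $f_s$ increases.*

The maximal allowable increase is the smallest excess of a plan that avoids $s$. For $1\le q\le r_0$, the best plan through $s\pm q$ avoids $s$ by Lemma 3.3. So by (10) the increase is at most $(\nu(s)+\theta)L$, which is $O(L)$.

Conversely, let $Q$ avoid $s$, and let $[u,v)$ be its lot containing $s$. If $v-u\ge3L/2$, then $ex(Q)\ge cL^2$. Otherwise one of $u,v$, call it $j$, satisfies $0<|j-s|\le3L/4$. If $|j-s|>r_0$, then $\operatorname{dist}(j)\ge r_0$ and $ex(Q)\ge L^{1.1}$. If $|j-s|\le r_0$, then $ex(Q)\ge(\nu(s)-\theta)L$ by (10). Hence the maximal allowable increase is $(\nu(s)+o(1))L$.

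*Case 4: $p_s$ increases.*

Plans that avoid $s$ have $m(Q)=d_{s,s'-1}=(1+o(1))L$. By Case 3, their smallest ratio is $\nu(s)+o(1)$.

The other relevant plans have a lot $[s,v)$ with $v<s'$, and their ratio is at least $g_v/d_{v,s'-1}$. If $v-s\le r_0$, this is at least $\nu(s)-o(1)$. If $s'-v\le r_0$, it is at least $\gamma L/(Br_0)$. Otherwise it is at least $cL^{0.1}$. The last two bounds tend to infinity, so the maximal allowable increase is $\nu(s)+o(1)$.

Since $\varepsilon$ was arbitrary, Lemma 3.11 gives the following.

**Theorem 4.3.** *Under* (A), *as $L\to\infty$, the maximal allowable increase of $f_s$ divided by $L$ converges in distribution to $\min\{H^+,H^-\}$. So does the maximal allowable increase of $p_s$.*

### 4.2. Sensitivity analysis of the holding costs and demands

*Case 5: $h_i$ or $d_i$ changes in either direction.*

Let $[u,v)$ be the lot of $Q$ that contains $i$. Adding $\delta$ to $d_i$ changes $ex(Q)$ by $\delta(s-u)$. Adding $\delta$ to $h_i$ changes it by $\delta(d_{i+1,v-1}-d_{i+1,s'-1})$. In both cases
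$$|m(Q)|\le Bb,\qquad\text{where } b=\max\{|u-s|,|v-s'|\}.$$

If $v-u\ge3L/2$, then $b\le v-u$, and Lemma 3.4(b) shows that the ratio is at least $cL$. So suppose $v-u<3L/2$. Then $b\le3L/2$. Put $r=\max\{\operatorname{dist}(u),\operatorname{dist}(v)\}$, so that $ex(Q)\ge\lambda r$.

If $r\ge\alpha L$, the ratio is at least $c\alpha\lambda$. If $r<\alpha L$, let $\bar u$ and $\bar v$ be the setups of $P$ nearest to $u$ and $v$. By (12), $\bar u\le s$ and $\bar v\ge s'$. Also $\bar v-\bar u\le1.7L<2(L-\rho)$. Hence $\bar u=s$ and $\bar v=s'$. So $r=b$, and the ratio is at least $\lambda/B$.

Thus $P$ remains optimal under any change of $h_i$ or $d_i$ of size at most $c\alpha\lambda$. For large $L$ this includes lowering the parameter to zero.

For the upper bounds, let $Q$ be the best plan through $i$. It shows that the allowable increase of $d_i$ is at most $g_i/(i-s)$. The best plan through $i+1$ shows that the allowable increase of $h_i$ is at most $g_{i+1}/d_{i+1,s'-1}$. Both denominators are at least $c\alpha L$, and $g_{i+1}\le g_i+CL$. With Theorem 4.1 we obtain the next result.

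**Theorem 4.4.** *Under* (A), *the maximal allowable increases of $h_i$ and of $d_i$ are typically between $L^{2/3}/\log^3L$ and $L^{2/3}$. With probability tending to 1, either parameter can be lowered to zero without changing the optimal plan.*

### 4.3. Comparison with three heuristics

The following rules build the lots from left to right. A lot that starts in period $u$ gets the smallest length $\ell\ge1$ that passes a test, unless the horizon ends first. With $\Gamma(\ell)=\sum_{t=0}^{\ell-1}t\,d_{u+t}$, the tests are:

- *Silver–Meal* [15], where one more period would raise the cost per period: $\ell^2d_{u+\ell}>f+\Gamma(\ell)$.
- *Least unit cost*, where it would raise the cost per unit: $\sum_{t=0}^{\ell-1}(\ell-t)d_{u+t}>f$.
- *Part-period*, where it would make the holding cost exceed the setup cost: $\Gamma(\ell+1)>f$.

Under each rule, every lot has length at most $CL$, and all but the last have length at least $cL$. Only the upper bound for Silver–Meal needs comment. The cost per period is nonincreasing until the test is passed. It is $O(L)$ at length $L$ and at least $(\ell-1)/(2B)$ at length $\ell$.

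Consider a lot of length $\ell$ other than the last, and a period $u+a$ with $\alpha\ell\le a\le(1-\alpha)\ell-1$. Raise its demand by $\delta=C/\alpha^2$, with $C$ large. Earlier lots are unaffected.

The Silver–Meal test is now passed at length $a$, because $f+\Gamma(a)=O(\ell^2)$. For the other two rules, the left side of the test at length $\ell-1$ was larger than $f-B\ell$, and it has grown by at least $\alpha\ell\delta$. So in each case the lot becomes shorter. The periods not covered by this argument form a fraction $2\alpha+o(1)$ of the horizon.

**Theorem 4.5.** *Under* (A), *for every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For large $L$, for each of the three heuristics, and for all but $\varepsilon n$ periods $t$, raising $d_t$ by $C_\varepsilon$ changes the production periods that the heuristic chooses.*

## 5. Concluding remarks

Table 1 collects the results for the optimal plan.

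Table 1. Typical order of the maximal allowable changes under (A)

| Parameter | Increase | Decrease |
|---|---|---|
| $f_s$ (production period) | $L$ | to zero |
| $f_i$ (other period) | unlimited | $L^{5/3}$ |
| $p_s$ (production period) | $1$ | $L^{2/3}$ [a] |
| $p_i$ (other period) | unlimited | $L^{2/3}$ |
| $h_i$ | $L^{2/3}$ [b] | to zero |
| $d_i$ | $L^{2/3}$ [b] | to zero |

[a] Between $L^{2/3}/\log^3L$ and $L^{2/3}\log^2L$.

[b] Between $L^{2/3}/\log^3L$ and $L^{2/3}$.

Van Hoesel and Wagelmans noted an asymmetry between increases and decreases in their running times. In the present model the ranges themselves are asymmetric: for setup costs and marginal production costs, the two directions differ by a power of $L$.

We have not determined the logarithmic factors in the three marked entries. For $h_i$ and $d_i$ we conjecture the order $L^{2/3}/\log L$, because each of about $\log L$ length scales offers its own chance of a near tie. Our results are asymptotic and say little about short order intervals. They also concern only whether a plan changes, and not how many of its setups move. Discrete or intermittent demands, and the model with backlogging, remain open.
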